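# A short proof of honest group inference for the high-dimensional single index model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang, Shi, Guo and Zou showed that the maximum of rank-based orthogonal scores in a sparse single index model has a Gumbel limit, uniformly under the null hypothesis and with no moment condition on the error. Their argument uses high-dimensional Gaussian approximation, anti-concentration, an extreme value theorem for dependent Gaussian variables, a maximal inequality for U-statistics, and the theory of nonconvex M-estimators. We give a proof that invokes none of these. Under the null, the nodewise residuals are centered given the responses, so ranks can be treated as fixed weights. A single Lindeberg replacement then compares the scores directly with independent normal variables. The only concentration results quoted are the Bernstein and Dvoretzky–Kiefer–Wolfowitz inequalities. Convex and nonconvex penalties are both covered, and the separate growth condition on the group size is not needed.

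## 1 Introduction

Penalized estimators are biased, and inference in high-dimensional regression usually removes this bias by debiasing or by orthogonal scores [22, 19, 16]. These methods also apply when the link function is unknown. In the single index model (SIM), a response $Y$ and predictors $\mathbf X\in\mathbb R^p$ satisfy

$$Y=g(\mathbf X^\top\boldsymbol\beta,\epsilon),\qquad \epsilon\perp\mathbf X, \tag{1.1}$$

with $g$ unspecified. Under a linearity condition on $\mathbf X$, least squares recovers the direction of $\boldsymbol\beta$ [12]. This fact underlies the debiased LASSO of [8] and the rank LASSO of [17].

Yang, Shi, Guo and Zou [21] combined ranks with orthogonal scores to test

$$\mathbb H_{0,\mathcal G}:\ \beta_j=0\ \text{ for all } j\in\mathcal G, \tag{1.2}$$

where $\mathcal G$ is a given set of $p_0$ indices. Their main result [21, Theorem 3.2] is that the largest squared score has a Gumbel limit uniformly over sparse null models. In other words, their test is asymptotically honest.

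Their proof passes through more than a dozen lemmas. The nuisance estimators are controlled by [14], and the ranks by a Hoeffding decomposition and a maximal inequality from [4]. The Gaussian approximation and anti-concentration results of [5] then lead to a correlated Gaussian vector, whose maximum is treated by [2, Lemma 6]. Later work on models with latent factors [18] keeps both the rank correction and the Gaussian approximation. Sharper approximations are now known [6], but their proofs are long and they leave the Gaussian maximum to be analyzed. The Poisson approximation of [9] requires polynomial dimension and a physical dependence condition, neither of which is assumed here.

We prove the theorem directly, with three simplifications.

- **Ranks.** Under (1.2), the residual of $X_j$ on the other predictors has mean zero given $Y$ for each $j\in\mathcal G$. The rank correction therefore vanishes, and conditioning on the responses replaces the theory of U-statistics.
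- **The maximum.** We replace the score vectors, one at a time, by Gaussian vectors with *identity* covariance. A Chernoff bound in two coordinates controls the mismatch of covariances, and the limit is read off from independent normal variables.
- **Penalties.** One deterministic lemma treats all the nuisance regressions. It covers global minimizers and constrained stationary points.

Several ingredients are borrowed. The conditional centering is the identity behind sliced inverse regression [11], used for testing predictors in [7]. Replacement arguments with exponential smoothing of a maximum come from [3, 5], and our test function is a relative of the logistic smoother in [6]. It was remarked in [10] that the smoothing error can be smaller than its worst-case bound for a particular distribution. The sum over pairs that we obtain is the one in Berman's normal comparison [1]. The deterministic lemma adapts the basic inequality of [14], and global minimizers with concave penalties were studied in [23]. Our contribution is the short argument assembled from these ideas.

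**Notation.** Put $r=\sqrt{\log p/n}$ and $\ell=\log(np)$. For quantities $U,V$ with sample values $U_i,V_i$, write $\langle U,V\rangle_n=n^{-1}\sum_iU_iV_i$ and $\|U\|_n^2=\langle U,U\rangle_n$. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$. Positive constants $c,C$ depend only on the constants in the assumptions and may change between occurrences. "With high probability" means with probability tending to one. Finally,

$$G(t)=\exp\{-\pi^{-1/2}e^{-t/2}\}.$$

## 2 Group inference with a rank-transformed response

We recall the procedure of [21]. Let $(\mathbf X_i,Y_i)$, $i\le n$, be independent copies of $(\mathbf X,Y)$, where $\mathbb E\mathbf X=0$ and $\boldsymbol\Sigma=\operatorname{Var}(\mathbf X)$ is nonsingular. Let $F$ and $F_n$ be the true and empirical distribution functions of $Y$, and let $\mathbf Z_j$ be $\mathbf X$ with $X_j$ deleted. Define

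$$\boldsymbol\beta_h=\boldsymbol\Sigma^{-1}\mathbb E[\mathbf X\{F(Y)-1/2\}],\qquad \boldsymbol\theta_j=\{\mathbb E(\mathbf Z_j\mathbf Z_j^\top)\}^{-1}\mathbb E(\mathbf Z_jX_j),$$

and let $\boldsymbol\gamma_j$ be $\boldsymbol\beta_h$ with its $j$th entry deleted. The residuals $e=F(Y)-1/2-\mathbf X^\top\boldsymbol\beta_h$ and $\eta_j=X_j-\mathbf Z_j^\top\boldsymbol\theta_j$ satisfy

$$\mathbb E(e\mathbf X)=0,\qquad \mathbb E(\eta_j\mathbf Z_j)=0. \tag{2.1}$$

The *linearity condition* (LC) requires $\mathbb E(\mathbf X\mid\mathbf X^\top\boldsymbol\beta)$ to be linear in $\mathbf X^\top\boldsymbol\beta$. This conditional mean is then parallel to $\boldsymbol\Sigma\boldsymbol\beta$, so $\boldsymbol\beta_h=\kappa_h\boldsymbol\beta$ for a scalar $\kappa_h$ [12]. We keep the standing assumption $\kappa_h\ne0$ of [21]. Thus (1.2) is equivalent to $\boldsymbol\beta_{h\mathcal G}=0$.

The estimator $\hat{\boldsymbol\beta}_h$ regresses $F_n(Y)-1/2$ on $\mathbf X$ with tuning parameter $\lambda_X$ replaced by its response counterpart $\lambda_Y$, and $\hat{\boldsymbol\theta}_j$ regresses $X_j$ on $\mathbf Z_j$ with tuning parameter $\lambda_X$. Each uses a criterion of the form

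$$\tfrac12\|y-Av\|_n^2+\sum_kp_\lambda(v_k). \tag{2.2}$$

Two kinds of solution occur in [21], and we allow both:

(a) a global minimizer of (2.2), as in [21, (2.5)–(2.6)];

(b) a stationary point of (2.2) on a ball $\{\|v\|_1\le R\}$ that contains the target vector and has $\lambda R\le C_R$, as in [21, Lemmas A.2 and A.5].

Stationarity of $\hat v$ means that

$$\{A^\top(A\hat v-y)/n+z\}^\top(v-\hat v)\ge0\quad\text{for all feasible }v, \tag{2.3}$$

where $z_k=p_\lambda'(\hat v_k)$ if $\hat v_k\ne0$, and $|z_k|\le p_\lambda'(0+)$ otherwise. A global minimizer also satisfies (2.3), as one sees by varying one coordinate at a time.

Let $\hat{\boldsymbol\gamma}_j$ be $\hat{\boldsymbol\beta}_h$ with its $j$th entry deleted, and put

$$\hat e_j=F_n(Y)-1/2-\mathbf Z_j^\top\hat{\boldsymbol\gamma}_j,\qquad \hat\eta_j=X_j-\mathbf Z_j^\top\hat{\boldsymbol\theta}_j,$$

$$\hat m_j(y)=\frac1n\sum_{i=1}^n\hat\eta_{ij}\{I(Y_i\ge y)-F_n(Y_i)\}.$$

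The test statistic is

$$M_{n,\mathcal G}=\max_{j\in\mathcal G}\frac{T_{nj}^2}{\hat\sigma_j^2},\qquad T_{nj}=\sqrt n\,\langle\hat e_j,\hat\eta_j\rangle_n,\qquad \hat\sigma_j=\|\hat e_j\hat\eta_j+\hat m_j(Y)\|_n. \tag{2.4}$$

The corresponding population scores are

$$\{F(Y)-1/2-\mathbf Z_j^\top\boldsymbol\gamma_j\}\eta_j+m_j(Y),\qquad m_j(y)=\mathbb E[\eta_j\{I(Y\ge y)-F(Y)\}]. \tag{2.5}$$

Write $\sigma_j^2$ for their variances and $\boldsymbol\Lambda$ for their correlation matrix. The term $m_j$ accounts for the estimation of $F$. Under the null it disappears.

**Proposition 2.1.** *If LC holds and $\beta_j=0$, then $\mathbb E(\eta_j\mid Y)=0$. Consequently $m_j\equiv0$, and the score (2.5) is the centered variable $e\eta_j$.*

## 3 Theoretical properties

The assumptions are listed in Appendix A.1 with the numbering of [21]. Throughout, $1\le s\le p$ and

$$\|\boldsymbol\beta_h\|_0\vee\max_j\|\boldsymbol\theta_j\|_0\le s.$$

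### 3.1 Estimation error bound

**Theorem 3.1.** *Let Assumptions A.1–A.3 hold, with $p\to\infty$ and $s\log p=o(n)$. With high probability, simultaneously for all $j$,*

$$\|\hat{\boldsymbol\gamma}_j-\boldsymbol\gamma_j\|_1+\|\hat{\boldsymbol\theta}_j-\boldsymbol\theta_j\|_1\le Csr,$$

$$\|\mathbf Z_j^\top(\hat{\boldsymbol\gamma}_j-\boldsymbol\gamma_j)\|_n+\|\mathbf Z_j^\top(\hat{\boldsymbol\theta}_j-\boldsymbol\theta_j)\|_n\le C\sqrt s\,r.$$

These are the usual rates. Dependence among the ranks plays no part in the proof, because the uniform error of $F_n$ is already at most $r$.

### 3.2 Asymptotic null distribution

Let $\Omega^0_{\mathcal G}$ be the class of $s$-sparse models with $\boldsymbol\beta_{h\mathcal G}=0$ that satisfy the hypotheses below with common constants. The following is [21, Theorem 3.2] with Assumption A.4 omitted.

**Theorem 3.2.** *Let LC, Assumptions A.1–A.3, A.5 and A.6, and the variance bound (A.1) hold. If $s=o\{\sqrt n/(\log p\log p_0)\}$, then for each $t\in\mathbb R$,*

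$$\lim_{(n,p_0)\to\infty}\ \sup_{\Omega^0_{\mathcal G}}\big|\Pr(M_{n,\mathcal G}-2\log p_0+\log\log p_0\le t)-G(t)\big|=0.$$

**Remark 3.1.** The bound (A.1) keeps $\sigma_j$ away from zero. It is not listed in the statement in [21], but the proofs of Lemmas A.3 and A.16 there use it, through Assumption A.8 and its constant $C_{\min}$. Appendix A.4 shows that the theorem is false if it is simply dropped.

The proof reduces Theorem 3.2 to the following statement about sums.

**Proposition 3.1.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. centered vectors in $\mathbb R^d$ whose covariance matrix $\Gamma$ has unit diagonal. Suppose that*

$$\max_j\|\xi_{1j}\|_{\psi_1}\le C,\qquad \max_{j\ne k}|\Gamma_{jk}|\le c_0<1,\qquad \sum_{j,k}\Gamma_{jk}^2\le C_0d.$$

*If $d\to\infty$ and $\log^4d=o(n)$, then $S=n^{-1/2}\sum_i\xi_i$ satisfies*

$$\Pr(\|S\|_\infty^2-2\log d+\log\log d\le t)\to G(t)\quad\text{for each }t\in\mathbb R.$$

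When $\Gamma$ has bounded spectrum, this limit also follows by combining [6, Corollary 2] with [2, Lemma 6]. The proof below uses neither.

## 4 Discussions

The argument is short because it uses two features of this problem. Under the null, LC gives conditional centering, which is stronger than the orthogonality (2.1). The bounded spectrum makes the maximum behave as if the coordinates were independent, so a Gaussian vector with the correct covariance is never needed.

These features also mark the limits of the method. Under alternatives $m_j$ need not vanish, and a bootstrap for arbitrary correlations requires a comparison that preserves the covariance. We do not reprove the power, bootstrap or false discovery rate results of [21].

## References

[1] S. M. Berman. Limit theorems for the maximum term in stationary sequences. *Annals of Mathematical Statistics*, 35(2):502–516, 1964.

[2] T. T. Cai, W. Liu, and Y. Xia. Two-sample test of high dimensional means under dependence. *Journal of the Royal Statistical Society: Series B*, 76(2):349–372, 2014.

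[3] S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.

[4] X. Chen. Gaussian and bootstrap approximations for high-dimensional U-statistics and their applications. *Annals of Statistics*, 46(2):642–678, 2018.

[5] V. Chernozhukov, D. Chetverikov, and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics*, 41(6):2786–2819, 2013.

[6] V. Chernozhukov, D. Chetverikov, K. Kato, and Y. Koike. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474, 2026.

[7] R. D. Cook. Testing predictor contributions in sufficient dimension reduction. *Annals of Statistics*, 32(3):1062–1092, 2004.

[8] H. Eftekhari, M. Banerjee, and Y. Ritov. Inference in high-dimensional single-index models under symmetric designs. *Journal of Machine Learning Research*, 22(27):1–63, 2021.

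[9] M. Jirak and D. Peer. Edgeworth expansions for high-dimensional maxima: higher-order inference from pooled moments. arXiv:2612.50355, 2027.

[10] A. K. Kuchibhotla, S. Mukherjee, and D. Banerjee. High-dimensional CLT: improvements, non-uniform extensions and large deviations. arXiv:1806.06153, 2018.

[11] K.-C. Li. Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, 86(414):316–327, 1991.

[12] K.-C. Li and N. Duan. Regression analysis under link violation. *Annals of Statistics*, 17(3):1009–1052, 1989.

[13] P.-L. Loh and M. J. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Annals of Statistics*, 40(3):1637–1664, 2012.

[14] P.-L. Loh and M. J. Wainwright. Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *Journal of Machine Learning Research*, 16:559–616, 2015.

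[15] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3):1269–1283, 1990.

[16] Y. Ning and H. Liu. A general theory of hypothesis tests and confidence regions for sparse high dimensional models. *Annals of Statistics*, 45(1):158–195, 2017.

[17] W. Rejchel and M. Bogdan. Rank-based Lasso: efficient methods for high-dimensional robust model selection. *Journal of Machine Learning Research*, 21(244):1–47, 2020.

[18] Y. Shi, M. Hao, Y. Tang, H. Lian, and X. Guo. High-dimensional inference for single-index model with latent factors. arXiv:2501.02489, 2025.

[19] S. van de Geer, P. Bühlmann, Y. Ritov, and R. Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. *Annals of Statistics*, 42(3):1166–1202, 2014.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[21] W. Yang, H. Shi, X. Guo, and C. Zou. Robust group and simultaneous inferences for high-dimensional single index model. *Advances in Neural Information Processing Systems*, 37, 2024.

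[22] C.-H. Zhang and S. S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society: Series B*, 76(1):217–242, 2014.

[23] C.-H. Zhang and T. Zhang. A general theory of concave regularization for high-dimensional sparse estimation problems. *Statistical Science*, 27(4):576–593, 2012.

## A Appendix

### A.1 Technical assumptions

No constant below depends on $n$, $p$ or the model.

**Assumption A.1.** The matrix $\boldsymbol\Sigma$ is nonsingular. The variables $X_j$, $\mathbf Z_j^\top\boldsymbol\theta_j$ and $\mathbf X^\top\boldsymbol\beta_h$ have $\psi_2$ norms at most $K$. The tuning parameters satisfy $c_\lambda r\le\lambda_X,\lambda_Y\le C_\lambda r$.

As in [21, (1.39)], the penalty must dominate the noise. We take $c_\lambda$ sufficiently large in terms of $K$, $C_R$ and the constants in the next two assumptions.

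**Assumption A.2.** The penalty is even, vanishes at zero, and is differentiable elsewhere. On $(0,\infty)$ it is nondecreasing and $p_\lambda(x)/x$ is nonincreasing. For some $L,\mu>0$, we have $p_\lambda'(0+)=L\lambda$ and $p_\lambda(x)+\mu x^2/2$ is convex.

**Assumption A.3.** For some $\alpha_1>0$ and $\tau_1\ge0$, with probability tending to one uniformly over the models,

$$\|\mathbf X^\top v\|_n^2\ge\alpha_1\|v\|_2^2-\tau_1r^2\|v\|_1^2\quad\text{for all }v\in\mathbb R^p.$$

This is the restricted strong convexity condition [21, (1.22)]. It is stated there for $\|v\|_2\le1$, which is equivalent by homogeneity.

**Assumption A.4** (not used here). $\log^7(np_0)=o(n)$.

**Assumption A.5.** The eigenvalues of $\boldsymbol\Lambda$ lie in $[C_0^{-1},C_0]$.

**Assumption A.6.** $|\Lambda_{jk}|\le c_0<1$ for $j\ne k$.

The variance bound discussed in Remark 3.1 is

$$\min_{j\in\mathcal G}\sigma_j\ge c_\sigma>0. \tag{A.1}$$

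### A.2 Proofs of theorems

The three lemmas used here are proved in Appendix A.3.

**The proof of Proposition 2.1:** Put $U=\mathbf X^\top\boldsymbol\beta$. By LC and centering, $\mathbb E(\eta_j\mid U)=aU$ for a scalar $a$. Since $\beta_j=0$, the variable $U$ is linear in $\mathbf Z_j$. Hence $a\mathbb EU^2=\mathbb E(\eta_jU)=0$ by (2.1), and $aU=0$ almost surely. Independence of $\epsilon$ and $\mathbf X$ gives $\mathbb E(\eta_j\mid U,\epsilon)=0$. As $Y$ is a function of $(U,\epsilon)$, we get $\mathbb E(\eta_j\mid Y)=0$ and $m_j\equiv0$. Finally, $\beta_{hj}=0$ gives $\mathbf Z_j^\top\boldsymbol\gamma_j=\mathbf X^\top\boldsymbol\beta_h$, and $\mathbb E(e\eta_j)=0$ by (2.1). ∎

**The proof of Theorem 3.1:** Put $D=F_n(Y)-F(Y)$. By (2.1), Lemma A.1 and the Cauchy–Schwarz inequality, with high probability,

$$\max_k|\langle X_k,e+D\rangle_n|\le Cr,\qquad \max_j\max_{k\ne j}|\langle X_k,\eta_j\rangle_n|\le Cr. \tag{A.2}$$

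Consider the regressions

$$F_n(Y)-1/2=\mathbf X^\top\boldsymbol\beta_h+(e+D),\qquad X_j=\mathbf Z_j^\top\boldsymbol\theta_j+\eta_j.$$

By Lemma A.1, their responses and errors have bounded empirical norms. These bounds and the constant in (A.2) depend only on $K$. Assumption A.3 passes to $\mathbf Z_j$ on setting $v_j=0$, so Lemma A.2 applies to all the regressions on one event. It gives the stated bounds, once we note that

$$\|\mathbf Z_j^\top(\hat{\boldsymbol\gamma}_j-\boldsymbol\gamma_j)\|_n\le\|\mathbf X^\top(\hat{\boldsymbol\beta}_h-\boldsymbol\beta_h)\|_n+\|X_j\|_n\|\hat{\boldsymbol\beta}_h-\boldsymbol\beta_h\|_2.\qquad∎$$

**The proof of Theorem 3.2:** It suffices to prove convergence along an arbitrary sequence of models in $\Omega^0_{\mathcal G}$. Put $\varepsilon_n=s\ell/\sqrt n$. Then

$$\varepsilon_n\log p_0\to0. \tag{A.3}$$

Indeed, if $p\ge n^{1/4}$, then $\ell\le5\log p$ and the sparsity condition applies. Otherwise $s\le p<n^{1/4}$, and the left side is $O(n^{-1/4}\log^2n)$. Since $s\ge1$, (A.3) also gives $\log^4p_0=o(n)$.

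Let $S_{nj}=\sqrt n\langle e,\eta_j\rangle_n$. We show that, with high probability,

$$\max_{j\in\mathcal G}\big(|T_{nj}-S_{nj}|+|\hat\sigma_j-\sigma_j|\big)\le C\varepsilon_n. \tag{A.4}$$

*Step 1: the ranks.* Apply Lemma A.3 with $x=C\sqrt{\ell/n}$ to the $n+1$ weight vectors

$$w_i=(D_i/r)\,I\{\sup|F_n-F|\le r\}\qquad\text{and}\qquad w_i=I(Y_i\ge Y_k)-F_n(Y_i),\quad k\le n.$$

By a union bound and Lemma A.1, with high probability, for all $j\in\mathcal G$,

$$|\langle D,\eta_j\rangle_n|\le Cr\sqrt{\ell/n},\qquad \max_k|\hat m_j(Y_k)|\le C\sqrt{\ell/n}+\|\hat\eta_j-\eta_j\|_n. \tag{A.5}$$

*Step 2: the numerator.* Put $a_j=\mathbf Z_j^\top(\boldsymbol\gamma_j-\hat{\boldsymbol\gamma}_j)$ and $b_j=\mathbf Z_j^\top(\boldsymbol\theta_j-\hat{\boldsymbol\theta}_j)$. Under the null, $\hat e_j=e+D+a_j$ and $\hat\eta_j=\eta_j+b_j$. Thus

$$n^{-1/2}(T_{nj}-S_{nj})=\langle D,\eta_j\rangle_n+\langle a_j,\eta_j\rangle_n+\langle e+D,b_j\rangle_n+\langle a_j,b_j\rangle_n.$$

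In absolute value, the first term is at most $C\ell/n$ by (A.5). The next two are at most $Csr^2$ by (A.2) and the $l_1$ bounds of Theorem 3.1. The last is at most $\|a_j\|_n\|b_j\|_n\le Csr^2$. Hence $|T_{nj}-S_{nj}|\le C\varepsilon_n$.

*Step 3: the denominator.* Lemma A.1 and the $l_1$ bounds give

$$\max_i(|D_i|+|a_{ij}|+|b_{ij}|)\le Csr\sqrt\ell\le C\varepsilon_n.$$

In particular $\|\hat e_j\|_n\le C$. By the triangle inequality and (A.5),

$$\big|\hat\sigma_j-\|e\eta_j\|_n\big|\le\|\hat e_jb_j\|_n+\|(D+a_j)\eta_j\|_n+\|\hat m_j(Y)\|_n\le C\varepsilon_n.$$

Proposition 2.1 gives $\sigma_j^2=\mathbb E(e\eta_j)^2$. By the last part of Lemma A.1 and (A.3),

$$\big|\|e\eta_j\|_n^2-\sigma_j^2\big|\le C(\varepsilon_n+\varepsilon_n^2\log p_0)\le C\varepsilon_n.$$

Together with (A.1), this proves (A.4).

*Step 4: the limit.* The vectors $\xi_i=(e_i\eta_{ij}/\sigma_j)_{j\in\mathcal G}$ are centered and have uniformly sub-exponential coordinates. Their covariance $\Gamma$ is a principal submatrix of $\boldsymbol\Lambda$, so $\operatorname{tr}(\Gamma^2)\le C_0p_0$. Put $Q=\max_{j\in\mathcal G}|S_{nj}|/\sigma_j$. By Proposition 3.1, $Q^2-2\log p_0+\log\log p_0$ converges in distribution to $G$.

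By (A.1) and (A.4), $|M_{n,\mathcal G}^{1/2}-Q|\le C\varepsilon_n(1+Q)$ with high probability. On that event,

$$|M_{n,\mathcal G}-Q^2|\le C\varepsilon_n(1+Q)^2=O_p(\varepsilon_n\log p_0)=o_p(1).$$

Slutsky's lemma completes the proof. ∎

**The proof of Proposition 3.1:** Fix $t$. Call a positive sequence $u$ a *level* if $u^2-2\log d+\log\log d\to t$. Set

$$b=(\log d)^{2/3},\qquad \delta=(\log d)^{-3/5}.$$

If $u$ is a level, then so are $u\pm\delta$. Moreover,

$$u=o(b),\qquad (b-u)\delta\sim(\log d)^{1/15},\qquad b^3/\sqrt n\to0.$$

All inequalities below are for large $n$. Given a level $u$, define for $a>0$

$$q_a(y)=e^{a(y-u)}+e^{a(-y-u)},\qquad H_a(x)=\sum_{j=1}^dq_a(x_j),\qquad f(x)=e^{-H_b(x)}.$$

Let $N_1,\dots,N_n$ be i.i.d. $N(0,I_d)$, independent of the $\xi_i$, and put $N=n^{-1/2}\sum_iN_i$.

We use one moment bound. Let $W$ be $n^{-1/2}$ times a sum of at most $n$ of the vectors $\xi_i,N_i$. Then

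$$\mathbb Ee^{v^\top W}\le2\exp\{\tfrac12\max(v^\top\Gamma v,\|v\|_2^2)\}\qquad\text{if }\|v\|_1\le2u. \tag{A.6}$$

To see this, note that each summand $V$ of $v^\top W$ is centered, with $\|V\|_{\psi_1}\le Cu/\sqrt n\to0$. Taylor's formula gives $\mathbb Ee^V\le1+\frac12\mathbb EV^2+Cu^3n^{-3/2}$. Multiply these bounds and use $u^3/\sqrt n\to0$.

*Step 1: smoothing.* If $\|x\|_\infty\le u-\delta$, then $1-f(x)\le H_b(x)\le e^{-(b-u)\delta}H_u(x)$. If $\|x\|_\infty>u+\delta$, then $f(x)\le\exp(-e^{b\delta})$. By (A.6),

$$\mathbb EH_u(W)\le4de^{-u^2/2}\le C\sqrt{\log d}=o(e^{(b-u)\delta}).$$

Therefore, for $W=S$ and for $W=N$,

$$\Pr(\|W\|_\infty\le u-\delta)-o(1)\le\mathbb Ef(W)\le\Pr(\|W\|_\infty\le u+\delta)+o(1). \tag{A.7}$$

The normal tail satisfies $1-\Phi(u)\sim e^{-u^2/2}/(u\sqrt{2\pi})$. At every level, therefore,

$$\Pr(\|N\|_\infty\le u)=\{2\Phi(u)-1\}^d\to G(t),$$

and (A.7) gives $\mathbb Ef(N)\to G(t)$. It remains to show that $\mathbb Ef(S)-\mathbb Ef(N)\to0$ at every level. The proposition then follows from (A.7) for $S$, applied at the levels $u+\delta$ and $u-\delta$.

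*Step 2: replacement.* Fix $w,y\in\mathbb R^d$. For $0\le\rho\le1$ write

$$H(\rho)=H_b(w+\rho y)=\sum_{\nu=1}^{2d}c_\nu e^{\rho z_\nu},\qquad J=\frac1H\sum_\nu c_\nu|z_\nu|^3e^{\rho z_\nu}.$$

Here the $z_\nu$ are the numbers $\pm by_j$, and the $c_\nu>0$ depend only on $w$. Hölder's inequality gives $|H^{(m)}|\le HJ^{m/3}$ for $m=1,2,3$. Hence

$$|(e^{-H})'''|=|H'''-3H'H''+(H')^3|e^{-H}\le(H+3H^2+H^3)e^{-H}J\le CJ.$$

The weights $\pi_\nu=c_\nu/H(0)$ sum to one. By Jensen's inequality, $(\sum_\nu\pi_\nu e^{\rho z_\nu})^{-1}\le\sum_\nu\pi_\nu e^{-\rho z_\nu}$, so

$$J\le\sum_{\nu,\nu'}\pi_\nu\pi_{\nu'}|z_\nu|^3e^{|z_\nu|+|z_{\nu'}|}.$$

Take $y=\xi_i/\sqrt n$ or $y=N_i/\sqrt n$. Then $\|z_\nu\|_{\psi_1}\le Cb/\sqrt n\to0$. By Hölder's inequality, the last sum has expectation at most $Cb^3n^{-3/2}$, uniformly in $w$.

Now put $W_i=n^{-1/2}(\sum_{l<i}\xi_l+\sum_{l>i}N_l)$, which is independent of $(\xi_i,N_i)$. We have

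$$f(S)-f(N)=\sum_{i=1}^n\{f(W_i+\xi_i/\sqrt n)-f(W_i+N_i/\sqrt n)\}.$$

Expand to second order about $W_i$ and take expectations. The linear terms vanish, and the diagonal quadratic terms cancel. The remainders have just been bounded, so

$$|\mathbb Ef(S)-\mathbb Ef(N)|\le\frac1{2n}\sum_{i=1}^n\sum_{j\ne k}|\Gamma_{jk}|\,\mathbb E|\partial_j\partial_kf(W_i)|+\frac{Cb^3}{\sqrt n}. \tag{A.8}$$

*Step 3: the correlations.* For $0<a\le b$ we have $q_be^{-q_b}\le\min(1,q_b)\le q_a$. The second inequality holds because $q_a(y)\ge1$ when $|y|\ge u$, and $q_b(y)\le q_a(y)$ otherwise. Since $|q_b'|\le bq_b$, it follows that

$$|\partial_j\partial_kf(x)|\le b^2q_a(x_j)q_a(x_k),\qquad j\ne k.$$

Choose $a=u/(1+|\Gamma_{jk}|)$, and apply (A.6) to the four exponentials in this product:

$$\mathbb E|\partial_j\partial_kf(W_i)|\le8b^2e^{a^2(1+|\Gamma_{jk}|)-2au}=8b^2e^{-u^2/(1+|\Gamma_{jk}|)}\le Cb^2(\log d)\,d^{-2/(1+|\Gamma_{jk}|)}.$$

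By Cauchy–Schwarz, $\sum_{j,k}|\Gamma_{jk}|\le C_0^{1/2}d^{3/2}$. At most $16C_0d$ pairs have $|\Gamma_{jk}|>1/4$. Splitting the pairs at $1/4$ bounds the first term on the right of (A.8) by

$$Cb^2(\log d)\big(d^{3/2-8/5}+d^{1-2/(1+c_0)}\big).$$

Both exponents of $d$ are negative. Thus (A.8) tends to zero. ∎

### A.3 Some technical lemmas

We quote two classical results. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [15] is

$$\Pr(\sup|F_n-F|>x)\le2e^{-2nx^2}.$$

Bernstein's inequality [20, Section 2.8] concerns the mean $\bar V$ of $n$ i.i.d. copies of $V$. For $x>0$, with probability at least $1-2e^{-x}$,

$$|\bar V-\mathbb EV|\le C\big(B_1\sqrt{x/n}+B_2x/n\big).$$

One may take $B_1=B_2=\|V\|_{\psi_1}$. If $|V|\le B$, one may instead take $B_1=(\mathbb EV^2)^{1/2}$ and $B_2=B$.

**Lemma A.1.** *Let Assumption A.1 hold, with $p\to\infty$ and $r\to0$. With high probability, $\sup|F_n-F|\le r$, and for all $U,V\in\{e,X_1,\dots,X_p,\eta_1,\dots,\eta_p\}$,*

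$$|\langle U,V\rangle_n-\mathbb E(UV)|\le Cr,\qquad \|U\|_n\le C,\qquad \max_i|U_i|\le C\sqrt\ell.$$

*If $p_0\to\infty$, then also, with high probability,*

$$\max_{j\in\mathcal G}\big|\|e\eta_j\|_n^2-\mathbb E(e\eta_j)^2\big|\le C\Big(\sqrt{\frac{\log p_0}n}+\frac{\ell^2\log p_0}n\Big).$$

*The constants depend only on $K$.*

*Proof.* The bound on $F_n$ is the DKW inequality. The listed variables are uniformly sub-Gaussian, so their pairwise products are uniformly sub-exponential. Bernstein's inequality with $x=3\log p$ and a union bound control the inner products, and hence the norms. The bound on $\max_i|U_i|$ is a union bound over sub-Gaussian tails.

For the last claim, $V=(e\eta_j)^2$ satisfies $\mathbb EV^2\le C$ and $\Pr(V>C\ell^2)\le(np)^{-2}$. Replace $V$ by $\min(V,C\ell^2)$. With high probability this changes no sample value for any $j$. By Cauchy–Schwarz it changes the mean by $O(1/n)$. Now apply the bounded form of Bernstein's inequality with $x=2\log p_0$, and take a union bound over $\mathcal G$. ∎

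**Lemma A.2.** *Let Assumption A.2 hold. Let $y=Av^*+w$, where $\|v^*\|_0\le s$ and*

$$\|y\|_n\vee\|Av^*\|_n\le B,\qquad \|A^\top w/n\|_\infty\le Br,$$

$$\|Av\|_n^2\ge\alpha_1\|v\|_2^2-\tau_1r^2\|v\|_1^2\quad\text{for all }v. \tag{A.9}$$

*There are constants $c_1,C$, depending only on $B,L,\mu,\alpha_1,\tau_1,C_R$, with the following property. If $c_1r\le L\lambda\le s^{-1/2}$ and $\hat v$ is a solution of kind (a) or (b), then $\Delta=\hat v-v^*$ satisfies*

$$\|A\Delta\|_n^2+\|\Delta\|_2^2+\lambda\|\Delta\|_1\le Cs\lambda^2.$$

*Proof.* Rescale $\lambda$ so that $L=1$. Assumption A.2 gives

$$\max(0,\lambda-\mu x)\le p_\lambda'(x)\le p_\lambda(x)/x\le\lambda,\qquad x>0. \tag{A.10}$$

We first show that $\lambda\|\Delta\|_1\le C_1$, with $C_1$ independent of $c_1$ once $c_1$ is large. For kind (b) this follows from the constraint.

For kind (a), comparison with $v=0$ gives $\|A\hat v\|_n\le2B$ and $2\sum_kp_\lambda(\hat v_k)\le B^2$. By (A.10), $p_\lambda(x)\ge\lambda|x|/2$ when $|x|\le\lambda/\mu$, and $p_\lambda(x)\ge\lambda^2/(2\mu)$ otherwise. In both cases,

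$$\lambda|x|\le2p_\lambda(x)+|x|\sqrt{2\mu p_\lambda(x)}.$$

Summing over coordinates gives $\lambda\|\hat v\|_1\le B^2+B\sqrt\mu\|\hat v\|_2$. Sparsity gives $\lambda\|v^*\|_1\le\|v^*\|_2$. For $v=\hat v$ and for $v=v^*$, (A.9) yields

$$\sqrt{\alpha_1}\|v\|_2\le2B+\sqrt{\tau_1}\,\lambda\|v\|_1/c_1.$$

For large $c_1$, these inequalities bound both $\lambda\|\hat v\|_1$ and $\lambda\|v^*\|_1$, as required.

Next take $v=v^*$ in (2.3) to obtain

$$\|A\Delta\|_n^2\le Br\|\Delta\|_1-z^\top\Delta.$$

Put $\omega=\min\{1,\alpha_1/(4\mu)\}$. Off the support of $v^*$, (A.10) gives

$$z_k\Delta_k\ge\max(0,\lambda|\Delta_k|-\mu\Delta_k^2)\ge\omega(\lambda|\Delta_k|-\mu\Delta_k^2).$$

On the support we use $|z_k|\le\lambda$. It follows that

$$\|A\Delta\|_n^2+(\omega\lambda-Br)\|\Delta\|_1\le2\lambda\sqrt s\|\Delta\|_2+\tfrac14\alpha_1\|\Delta\|_2^2.$$

Apply (A.9) to half of the first term. For large $c_1$,

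$$Br+\tau_1r^2\|\Delta\|_1\le\lambda(B/c_1+\tau_1C_1/c_1^2)\le\omega\lambda/2,$$

and therefore

$$\tfrac12\|A\Delta\|_n^2+\tfrac14\alpha_1\|\Delta\|_2^2+\tfrac12\omega\lambda\|\Delta\|_1\le2\lambda\sqrt s\|\Delta\|_2.$$

Thus $\|\Delta\|_2\le8\lambda\sqrt s/\alpha_1$, and the right side is at most $16s\lambda^2/\alpha_1$. ∎

**Lemma A.3.** *Let LC and Assumption A.1 hold, and let $\beta_j=0$. If $w_1,\dots,w_n\in[-1,1]$ are functions of $(Y_1,\dots,Y_n)$, then*

$$\Pr(|\langle w,\eta_j\rangle_n|>x)\le2e^{-cnx^2},\qquad 0<x\le1.$$

*Proof.* Given all the responses, the weights are fixed and $\eta_{1j},\dots,\eta_{nj}$ are independent. They are conditionally centered by Proposition 2.1. Since $e^z-z\le e^y-y$ whenever $|z|\le y$,

$$\mathbb E\Big(e^{a\sum_iw_i\eta_{ij}}\Bigm|Y_1,\dots,Y_n\Big)\le\prod_{i=1}^n\mathbb E\big(e^{|a\eta_{ij}|}-|a\eta_{ij}|\bigm|Y_i\big).$$

The factors on the right do not involve the weights, so they are independent. Each has mean at most $1+Ca^2$ for $|a|\le c$. Hence $\mathbb E\exp(a\sum_iw_i\eta_{ij})\le e^{Cna^2}$. Apply Markov's inequality with $a$ a small multiple of $\pm x$. ∎

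### A.4 The variance bound cannot be dropped

This example supports Remark 3.1 and is not used in the proofs above. Take $p=n$, $p_0=\lfloor\log n\rfloor$ and $\mathcal G=\{2,\dots,p_0+1\}$. Use the LASSO with $\lambda_X=\lambda_Y=\lambda=c_\lambda r$, for any fixed $c_\lambda>2$. Let $X_1$ be uniform on $[-1/2,1/2]$, and let $\epsilon,\zeta_2,\dots,\zeta_p$ be symmetric signs, all independent. Set

$$X_2=X_1/2+\zeta_2,\qquad X_k=\zeta_k\ \ (k\ge3),\qquad Y=X_1+\epsilon/n.$$

*The other hypotheses hold.* LC, Assumptions A.1, A.2 and A.4, and the sparsity condition hold with $s=1$. Assumption A.3 holds whenever $\mathbf X$ is a uniformly sub-Gaussian vector, $\lambda_{\min}(\boldsymbol\Sigma)$ is bounded below and $\log p=o(n)$ [13, supplement, Lemma 1]. These conditions are met here.

Since $|F(Y)-1/2-X_1|\le1/n$, we have $\beta_{h1}=1+O(1/n)$ and $|e|\le C/n$. Also $\mathbb Ee^2>0$, because $e$ depends on $\epsilon$. For $j\ge2$ the scores are $e\zeta_j$, and they are uncorrelated. As $\eta_1=(48X_1-2\zeta_2)/49$, the first score is a function of $(X_1,\epsilon)$ minus $\frac2{49}\{F(Y)-1/2\}\zeta_2$. Its variance is therefore bounded below. Its covariance with $e\zeta_2$ is $-\frac2{49}\mathbb Ee^2$, and it is uncorrelated with the remaining scores. Thus $\boldsymbol\Lambda-I$ has operator norm $O(1/n)$, and Assumptions A.5 and A.6 hold.

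*The conclusion fails.* Fit the regressions of $F_n(Y)-1/2$ and of $X_2$ using the predictor $X_1$ alone. By soft thresholding and the DKW inequality, their residuals satisfy, with high probability,

$$\langle X_1,\hat e\rangle_n=\lambda,\qquad \max_i|\hat e_i|\le C\lambda,\qquad \hat\eta=\zeta_2+\{12+o_p(1)\}\lambda X_1.$$

The residual $\hat e$ is independent of all the $\zeta_k$, and $\hat\eta$ is independent of those with $k\ge3$. By Hoeffding's inequality for random signs, with high probability,

$$\max_{k\ge2}|\langle X_k,\hat e\rangle_n|\le\lambda/2+C\lambda r<\lambda,\qquad \max_{k\ge3}|\langle X_k,\hat\eta\rangle_n|\le2r<\lambda.$$

These strict optimality conditions show that the two restricted fits are the unique full LASSO solutions. Hence $\hat e_2=\hat e$ and $\hat\eta_2=\hat\eta$.

Since $\langle\hat e,\zeta_2\rangle_n=O_p(\lambda/\sqrt n)=o_p(\lambda^2)$, we obtain $T_{n2}=\{12+o_p(1)\}\sqrt n\lambda^2$. The bound (A.5), whose proof does not use (A.1), gives $\hat\sigma_2\le C\lambda$ with high probability. Therefore $M_{n,\mathcal G}\ge c\log n$ with high probability, whereas $2\log p_0\sim2\log\log n$. The probability in Theorem 3.2 tends to $0$ for every $t$, and so does not converge to $G(t)$.
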